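# How Much Side Information Does the Search for a Change Point Anomaly Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** One of $M$ processes becomes anomalous at an unknown time, and a decision maker who probes $K$ processes per step must find it. Each process has its own normal parameter, one of $q$ values. The first-order risk is known when these parameters are unknown and when they are given, and the two values can differ by an arbitrary factor. We ask how long a description of the normal parameters must be to close this gap. A full description takes $\log q$ nats per process.

We find the optimal first-order risk for every description, and attain it with a deterministic algorithm. We then optimize the description in a symmetric model where the anomaly imitates a normal state. With two probes, the full-information risk requires all $\log q$ nats. With three probes, two nats per process suffice for every $q$ as $M\to\infty$. The constant two is optimal in the limit of large $q$ and close imitation. In the same limit, for every integer $\ell\ge2$, exactly $\ell$ nats per process are needed to bring a single-probe search within a factor $2+1/(\ell-1)$ of the full-information risk.

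**Index Terms.** Anomaly detection, change point detection, controlled sensing, side information, perfect hashing.

## I. Introduction

We study the search for a change point anomaly among $M$ processes, called cells. Each cell starts with a parameter in a normal set $\Theta^{(0)}$, which we call its *baseline*. At an unknown time the parameter of one cell, the target, moves to an abnormal set $\Theta^{(1)}$. The decision maker probes $K$ cells per step, and pays $1$ for a wrong declaration and $c$ per step of delay.

Didi, Gafni and Cohen [1] analyzed this problem for $K=1$ in two settings. If the target moves from $\theta$ to $\vartheta$, their risks as $c\to0$ are

$$
\frac{c\log(1/c)}{\min_{b\in\Theta^{(0)}}D(\vartheta\|b)}\qquad\text{and}\qquad\frac{c\log(1/c)}{D(\vartheta\|\theta)},\tag{1}
$$

for unknown baselines and for a known common baseline, respectively. The gap is large when the anomaly resembles some other normal state, as when a compromised device copies the traffic profile of a legitimate device of another type.

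When the baselines differ between cells, the second risk seems to require a table of all of them. We ask whether a much shorter record will do.

### A. Main Results

We give the decision maker a label $h(\boldsymbol\theta)$, where $h$ is any function of the baseline vector $\boldsymbol\theta$. Theorem 1 gives the optimal first-order risk for every $h$ and $K$. The expressions in (1) are its two extreme cases.

We next construct labels from minimal perfect hash functions. Their length per cell is bounded independently of $q=|\Theta^{(0)}|$. A cell that imitates another normal state collides, under the hash, with a few genuine cells, and the search convicts it by probing those cells. Theorem 2 bounds the resulting delay in every finite model.

Our main result, Theorem 3, includes a converse for all labels in a symmetric impersonation model. Suppose the risk must be within a factor $\rho$ of the full-information risk. In the limit of many cells, large $q$ and close imitation, the required length is as follows.

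| $\kappa=K\rho$ | Nats per cell |
|---|---|
| $\kappa\le2$ | exactly $\log q$ |
| $\kappa=2+\frac1{\ell-1}$, $\ \ell=2,3,\dots$ | exactly $\ell$ |
| any $\kappa\in(2,3]$ | between $\frac{\kappa-1}{\kappa-2}$ and $\lceil\frac{\kappa-1}{\kappa-2}\rceil$ |
| $\kappa\ge3$ | between $\frac4{\kappa-1}$ and $2/\lfloor\frac{\kappa+1}4\rfloor$ |

Linear checksums need order $\log q$ nats per cell for every fixed $\kappa$, so nonlinear labels are essential.

### B. Related Work

Sequential design of experiments begins with Chernoff [2]. Kiefer and Sacks [3] used a short estimation stage followed by a fixed design, and a general composite theory appears in [4]. Theorem 1 adapts these ideas to a change point. Static anomaly search is treated in [5]–[7]. The closest of these is [6], which considers unknown baselines, a known common baseline, and an unknown common baseline. Change detection with sampling control and known pre-change laws is studied in [8], [9], and a single stream with an unknown pre-change parameter in [10]. In these works the knowledge of the baselines is fixed by the model. To our knowledge, its design under a length constraint has not been studied.

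Recovering one symbol from advice and other symbols is the subject of Yao's box problem [11] and of locally recoverable codes [12]. Our grid arrangement comes from codes with several disjoint recovery sets [13]. Our task is to refute one proposed value rather than recover the true one, and this difference removes the factor $\log q$. The cost of one nat per key for minimal perfect hashing is due to Mehlhorn [14] and Fredman and Komlós [15].

The converse reveals coordinates in random order, following Paturi, Pudlák and Zane [16] and Radhakrishnan [17]. Large-alphabet versions appear in [18], [19], and Linial and Luria [20] obtained the constant $\ell$ when counting $\ell$-dimensional permutations. There, values are excluded by clauses or lines of a prescribed form. A search strategy may spread its probes over any number of cells, which leads to fractional certificates in the sense of [21]. These must also survive the loss of any one cell. The new step is a sharp inequality for such certificates, Lemma 4.

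## II. System Model and Problem Formulation

### A. System Model

Let $M\ge2$. As in [1], the sets $\Theta^{(0)}$ and $\Theta^{(1)}$ are finite and disjoint. We identify $\Theta^{(0)}$ with $\mathbb Z_q$, where $q\ge2$. A probe of a cell with parameter $\theta$ returns an independent observation with density $f(\cdot|\theta)$. For distinct parameters, we assume that the Kullback–Leibler divergence $D(\theta\|\varphi)$ is positive and finite, and that the log-likelihood ratio has finite variance under $\theta$. Logarithms are natural.

A *scenario* $\omega=(\boldsymbol\theta,m,\vartheta)$ consists of baselines $\boldsymbol\theta\in\mathbb Z_q^M$, a target $m$, and a parameter $\vartheta\in\Theta^{(1)}$. Write $\boldsymbol\theta^{m\to\vartheta}$ for $\boldsymbol\theta$ with coordinate $m$ replaced by $\vartheta$. The parameter vector is $\boldsymbol\theta$ before the deterministic change point $\tau_c\ge1$, and $\boldsymbol\xi=\boldsymbol\theta^{m\to\vartheta}$ from time $\tau_c$ on.

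A *labeling* is a deterministic map $h$ on $\mathbb Z_q^M$. Its *rate* is $M^{-1}\log|h(\mathbb Z_q^M)|$ nats per cell. The decision maker knows $h$ and the label $h(\boldsymbol\theta)$, and therefore knows the class

$$\mathcal C=\{\boldsymbol\varphi:h(\boldsymbol\varphi)=h(\boldsymbol\theta)\}.$$

A strategy $\Gamma$, possibly randomized, probes at most $K$ distinct cells per step, stops at time $\tau$, and declares a cell $\delta$.

### B. Objective

The error probability and the risk are

$$
\alpha_\omega=\mathbf P(\tau<\tau_c)+\mathbf P(\tau_c\le\tau<\infty,\ \delta\ne m),\qquad R_\omega=\alpha_\omega+c\,\mathbf E(\tau-\tau_c)^+ .
$$

Averaging $R_\omega$ over a prior on $m$ gives the Bayes risk of [1]. Put $L=\log(1/c)$.

A family of strategies indexed by $c$ is *reliable* if $\alpha_\omega\le c^{1-o(1)}$ uniformly over all scenarios and all $\tau_c\le L^2$. Optimality will refer to this class. It excludes strategies that guess the scenario, and strategies that assume the change has already occurred and find the target by elimination.

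## III. The Witness Probing Algorithm

For $\mathbf t\in[0,\infty)^M$, let $\|\mathbf t\|_K=\max\{\max_jt_j,\ K^{-1}\sum_jt_j\}$. Among the parameter vectors consistent with the label, those under which declaring $m$ is wrong form the set

$$
\mathcal A_m=\mathcal C\cup\{\boldsymbol\varphi^{k\to\vartheta'}:\boldsymbol\varphi\in\mathcal C,\ k\ne m,\ \vartheta'\in\Theta^{(1)}\}.
$$

Define

$$
T_h(\omega)=\min\Big\{\|\mathbf t\|_K:\ \mathbf t\ge0,\ \ \sum_jt_jD(\xi_j\|\zeta_j)\ge1\ \text{ for all }\boldsymbol\zeta\in\mathcal A_m\Big\}.\tag{2}
$$

This program depends only on $\mathcal C$ and $\boldsymbol\xi$. Fix a minimizer $\mathbf t(\boldsymbol\xi)$.

### A. Description of the Algorithm

The Witness Probing (WP) algorithm runs in rounds $i=1,2,\dots$, each using fresh observations. Let $N=\lceil\sqrt L\rceil$, $\beta=L^{-1/4}$ and $L_i=L+\log(i(i+1))$.

1. *Phase 1: Exploration.* Perform two sweeps. A sweep takes $MN$ steps, probes every cell $N$ times, and returns the vector of maximum likelihood estimates. Go to Phase 2 if both sweeps return the same vector $\hat{\boldsymbol\xi}$, and this vector has the form $\boldsymbol\varphi^{\hat m\to\hat\vartheta}$ with $\boldsymbol\varphi\in\mathcal C$ and $\hat\vartheta\in\Theta^{(1)}$. Otherwise start the next round.

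2. *Phase 2: Exploitation.* Collect $n_j=\lceil(1+\beta)L_i\,t_j(\hat{\boldsymbol\xi})\rceil$ observations $y_j(1),\dots,y_j(n_j)$ from each cell $j$. This takes $\lceil\|\mathbf n\|_K\rceil$ steps: list the probes cell by cell and deal them cyclically to the steps [22].

3. *Phase 3: Testing.* For $\boldsymbol\varphi\in\mathcal C$, $k\ne\hat m$, $\vartheta'\in\Theta^{(1)}$ and $0\le u\le n_k$, compute
$$
\Lambda(\boldsymbol\varphi,k,\vartheta',u)=\sum_j\sum_{p=1}^{n_j}\log\frac{f(y_j(p)|\hat\xi_j)}{f(y_j(p)|\chi_{j,p})},\tag{3}
$$
where $\chi_{j,p}=\vartheta'$ if $j=k$ and $p>u$, and $\chi_{j,p}=\varphi_j$ otherwise. If all these statistics are at least $L_i$, stop and declare $\hat m$. Otherwise start the next round.

### B. The Hash Labeling

Fix integers $\ell\ge2$ and $s\ge1$. Arrange the cells into copies of the grid $\{1,\dots,qs\}^\ell$. Fewer than $(qs)^\ell$ cells remain, and the label records their baselines in full.

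For each of the $\ell$ directions, cut every line in that direction into $q$ blocks of $s$ cells. This gives $n\le M/s$ blocks per direction. Let $\mathbf x^i(\boldsymbol\theta)\in\mathbb Z_q^n$ list the sums of the baselines over the blocks of direction $i$. Call a vector in $\mathbb Z_q^n$ *perfect* if its $q$ entries on each line are distinct.

The fraction of perfect vectors is $(q!/q^q)^{n/q}\ge e^{-n}$. Draw $J=\lceil ne^n\log q\rceil$ independent uniform shifts $\mathbf z\in\mathbb Z_q^n$. The expected number of vectors $\mathbf x$ for which no $\mathbf x+\mathbf z$ is perfect is at most $q^n(1-e^{-n})^J<1$. We may therefore fix a list of $J$ shifts that serves every $\mathbf x$.

For each direction $i$, the labeling $h_{\ell,s}$ records the first shift $\mathbf z^i$ in the list that makes $\mathbf x^i(\boldsymbol\theta)+\mathbf z^i$ perfect. For fixed $q,\ell,s$, its rate is at most

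$$\ell/s+O(M^{-1}\log M).\tag{4}$$

### C. Insights and Discussion

Take $s=1$. On each line, the values $\theta_j+z_j$ fill $\mathbb Z_q$. If cell $m$ appears to have baseline $b\ne\theta_m$, then $b+z_m$ collides with the value of exactly one other cell on the line. Confirming the state of this *witness* refutes the claim that $b$ is the baseline of $m$.

One witness shows that a change has occurred, but leaves open which of the two colliding cells is the impostor. A second direction supplies a second witness and settles this. Three probes can then watch the suspect and both witnesses at once.

The second sweep in Phase 1 protects against an estimate formed across the change point. The index $u$ in (3) covers a change during Phase 2. We make no claim of computational efficiency for the algorithm or the labeling.

## IV. Performance Analysis

We use a slightly weaker form of the early-change assumption in [1].

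**Assumption 1.** $\tau_c=o(L)$ as $c\to0$.

### A. Search with Arbitrary Side Information

**Theorem 1.** *Fix the model, $K$ and $h$. The WP algorithm has $\alpha_\omega\le c$ for every scenario and every change point. Under Assumption 1, its risk in every scenario satisfies*

$$R_\omega\sim c\log(1/c)\,T_h(\omega)\qquad\text{as }c\to0,$$

*and every reliable family has $R_\omega\ge(1-o(1))\,c\log(1/c)\,T_h(\omega)$.*

*Proof.* See Appendix A. ∎

The constraint $\boldsymbol\zeta=\boldsymbol\theta$ in (2), and the option of probing only cell $m$, give

$$1/D(\vartheta\|\theta_m)\le T_h(\omega)\le1/\min\nolimits_{b\in\Theta^{(0)}}D(\vartheta\|b).$$

The left bound is attained when $h$ is injective and the right bound when $h$ is constant, which recovers (1). We define the *slowdown* of $h$ as

$$\rho(h)=\max_\omega\ T_h(\omega)\,D(\vartheta\|\theta_m).$$

It is the worst limiting ratio of the optimal risk under $h$ to the full-information risk.

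**Theorem 2.** *Let $d=\min_{a\ne b\in\Theta^{(0)}}D(a\|b)$ and $r_{\ell,s}=\ell(2s-1)/(\ell-1)$. For every scenario and every $u\ge1/D(\vartheta\|\theta_m)$,*

$$
T_{h_{\ell,s}}(\omega)\le\max\Big\{u,\ \frac{\psi(u)}{\ell-1},\ \frac{u+r_{\ell,s}\psi(u)}K\Big\},\qquad\psi(u)=\frac1d\sum_{b\in\Theta^{(0)}}\big(1-uD(\vartheta\|b)\big)^+ .
$$

*Proof.* See Appendix B. ∎

For example, take unit-variance Gaussian observations with normal means $1,\dots,q$ and anomalous mean $q+\sigma$, where $\sigma>0$. Without side information, $T_h=2/\sigma^2$. With $h_{2,1}$ and $K=1$, the choice $u=2$ gives $T_h\le6$ whenever the target's baseline is not $q$, for all $q$ and $\sigma$.

### B. Optimal Side Information under Impersonation

In the *impersonation model*, an observation has two independent parts, a profile and a trace. The normal state $a\in\mathbb Z_q$ has law $g_a\otimes\mu_0$. For each $b\in\mathbb Z_q$ there is one anomalous state $b^*$, with law $g_b\otimes\mu_1$. We assume $D(g_a\|g_b)=d$ for all $a\ne b$, and put

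$$\epsilon=D(\mu_1\|\mu_0),\qquad\eta=\max\{D(\mu_1\|\mu_0),D(\mu_0\|\mu_1)\}/d .$$

An example is $g_a=\mathcal N(\sqrt d\,e_a,I_q)$, $\mu_0=\mathcal N(0,1)$ and $\mu_1=\mathcal N(\sqrt{2\epsilon},1)$. Small $\eta$ means close imitation. Without side information the slowdown is $1+d/\epsilon$, for every $K$.

For $\rho\ge1$, let $B_M(K,\rho)$ be the least rate of a labeling with $\rho(h)\le\rho$, and let $B(K,\rho)=\limsup_{M\to\infty}B_M(K,\rho)$. Define

$$G(r)=\begin{cases}r/(r-1),&1<r\le2,\\4/r,&r\ge2.\end{cases}$$

**Theorem 3.** *In the impersonation model, let $\kappa=K\rho$, and suppose $\eta<1$ and $\eta(\kappa-1)<1$.*

*(i) If $\kappa\le2$, then $B_M(K,\rho)=\log q$ for every $M$.*

*(ii) If $\kappa>2$, put $r=\frac{\kappa-1}{1-\eta(\kappa-1)}$ and $\lambda=\max\{2,G(r)\}$. For every $M$,*

$$
B_M(K,\rho)\ge\max\Big\{G(r)\Big(1-\frac{2+\frac12\log q}{q^{1/\lambda}}\Big),\ \frac1{4(\kappa-1)}\Big\}.\tag{5}
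$$

*(iii) If $\kappa\ge1+r_{\ell,s}$ for integers $\ell\ge2$ and $s\ge1$, then $B(K,\rho)\le\ell/s$.*

*(iv) If $\kappa>2$ and $\Theta^{(0)}$ is identified with a field $\mathbb F_q$, every $\mathbb F_q$-linear labeling with $\rho(h)\le\rho$ has rate at least $\frac{\log q}{2(\kappa-1)}$.*

*Proof.* See Appendix C. ∎

**Corollary 1.** *If $K\rho=2+1/(\ell-1)$ for an integer $\ell\ge2$, then $B(K,\rho)\to\ell$ as $q\to\infty$ and $\eta\to0$. In particular, $B(3,1)\to2$, whereas $B(2,1)=\log q$.*

*Proof.* Here $\kappa-1=\ell/(\ell-1)=r_{\ell,1}$ and $G(\kappa-1)=\ell$. Apply Theorem 3. ∎

The remaining upper bounds in Section I-A follow from (iii). For $2<\kappa\le3$, take $s=1$ and $\ell=\lceil\frac{\kappa-1}{\kappa-2}\rceil$. For $\kappa\ge3$, take $\ell=2$ and $s=\lfloor\frac{\kappa+1}4\rfloor$. Throughout the range $3\le\kappa<1+1/\eta$, and for every $q\ge2$, this gives

$$\frac1{4(\kappa-1)}\le B(K,\rho)\le\frac{16}{\kappa+1}.$$

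## V. Numerical Examples

The table evaluates Theorem 3 for the Gaussian impersonation model with $q=2^{20}$, $\eta=10^{-3}$ and $K=1$. No simulation is involved. Without side information the slowdown is $1001$.

| Slowdown $\rho$ | Lower bound on $B$ | Upper bound on $B$ |
|---|---|---|
| 2 | 13.86 | 13.86 |
| 2.5 | 2.73 | 3 |
| 3 | 1.97 | 2 |
| 7 | 0.65 | 1 |
| 15 | 0.27 | 0.5 |

The row $\rho=3$ also applies to three probes with no slowdown. In that case about $2.9$ bits per cell give the same first-order risk as the full table of $20$ bits per cell.

## VI. Conclusion

With three probes, the benefit of knowing every baseline in the impersonation model is available from two nats per cell, however many normal states there are. This constant is asymptotically optimal, as are the constants at an infinite sequence of other operating points. Between those points our limiting bounds differ by less than one nat. For $K\rho>3$ they determine the order but not the constant. The converse concerns deterministic labelings and the worst scenario, so it does not cover a random labeling kept secret from the intruder.

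## VII. Appendix

### A. Proof of Theorem 1

Constants in this subsection may depend on the model, $M$ and $h$, but not on $c$ or the round. Write $T=T_h(\omega)$.

**Lemma 1.** *Under WP, $\alpha_\omega\le c$. Under Assumption 1, $\mathbf E\tau\le(1+o(1))LT$.*

*Proof.* Condition on the history at the start of Phase 2 of round $i$. This fixes $\hat{\boldsymbol\xi}$ and the probing schedule. Stopping in this round is an error only if Phase 2 ends before $\tau_c$ or $\hat m\ne m$.

In the first case, the true density of the data is the denominator in (3) with $\boldsymbol\varphi=\boldsymbol\theta$ and $u=n_k$. In the second, it is the denominator for $(\boldsymbol\theta,m,\vartheta,u)$, where $u$ counts the Phase 2 probes of $m$ before $\tau_c$. In both cases the corresponding statistic has $\mathbf Ee^\Lambda=1$. By Markov's inequality, the conditional error probability is at most $e^{-L_i}=c/(i(i+1))$. Summing over $i$ gives $\alpha_\omega\le c$.

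For the delay we use two estimates. Call a sweep *clean* if the parameter vector is constant during it. By the Bhattacharyya bound, a clean sweep returns that vector with conditional probability $1-O(e^{-\gamma N})$, for some $\gamma>0$.

Next suppose that Phase 2 runs after the change with $\hat{\boldsymbol\xi}=\boldsymbol\xi$. The mean of (3) is a convex combination of the sums $\sum_jn_jD(\xi_j\|\zeta_j)$ for $\boldsymbol\zeta=\boldsymbol\varphi$ and $\boldsymbol\zeta=\boldsymbol\varphi^{k\to\vartheta'}$. By (2), it is at least $(1+\beta)L_i$. The deviation from the mean is a signed sum of at most $M+2$ centered partial sums. These come from a fixed finite family of i.i.d. sequences and have length $O(L_i)$. By Kolmogorov's maximal inequality, the test fails with probability $O(1/(\beta^2L_i))=O(L^{-1/2})$.

Let $\mathcal G$ be the event that both of the following hold:

- Every clean sweep performed in rounds $1,\dots,\tau_c$ is correct.
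- The first test run on post-change data with $\hat{\boldsymbol\xi}=\boldsymbol\xi$, if there is one, succeeds.

Then $\mathbf P(\mathcal G^c)=O(\tau_ce^{-\gamma N}+L^{-1/2})=o(1)$.

Every round contains a clean sweep. On $\mathcal G$, rounds $1,\dots,\tau_c$ can therefore enter Phase 2 only after the change and with $\hat{\boldsymbol\xi}=\boldsymbol\xi$. This happens no later than the first round that starts at or after $\tau_c$, whose index is at most $\tau_c$. Hence, on $\mathcal G$,

$$\tau\le\tau_c+4MN+(1+\beta)L_{\tau_c}T+M+1=(1+o(1))LT .$$

Finally, let $Z$ be the number of rounds started at or after $\tau_c$. For small $c$, each stops with conditional probability at least $1/2$, so $\mathbf P(Z>j)\le2^{-j}$. Round $i$ lasts $O(L+\log i)$ steps. Thus

$$\tau\le\tau_c+(Z+1)\,O\big(L+\log(\tau_c+Z)\big),$$

and $\mathbf E\tau^2=O(L^2)$. The Cauchy–Schwarz inequality gives $\mathbf E[\tau;\mathcal G^c]=o(L)$. ∎

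Lemma 1 gives the upper bound on the risk and shows that WP is reliable.

For the lower bound, take a reliable family. It suffices to consider a sequence $c\to0$ along which $R_\omega=O(cL)$. Let $H=\lfloor L^2\rfloor-1$ and $E=\{\tau\le H,\ \delta=m\}$. Since $\alpha_\omega\to0$ and $\mathbf E(\tau-\tau_c)^+=O(L)$, we have $\mathbf P(E)\to1$.

Fix $\boldsymbol\zeta\in\mathcal A_m$ and define an alternative law $\mathbf Q$. If $\boldsymbol\zeta\in\mathcal C$, use baselines $\boldsymbol\zeta$ and a change at time $H+1$. If $\boldsymbol\zeta=\boldsymbol\varphi^{k\to\vartheta'}$, use the scenario $(\boldsymbol\varphi,k,\vartheta')$ and a change at time $1$. In both cases the label is unchanged and $E$ is an error, so $\mathbf Q(E)\le c^{1-o(1)}$.

Let $\bar n_j$ be the expected number of probes of cell $j$ during $[\tau_c,\min\{\tau,H\}]$ under $\mathbf P$. The chain rule and the data processing inequality, applied to the history up to $\min\{\tau,H\}$, give

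$$O(\tau_c)+\sum_j\bar n_jD(\xi_j\|\zeta_j)\ge\mathbf P(E)\log\frac1{\mathbf Q(E)}-\log2\ge(1-o(1))L .$$

The set $\mathcal A_m$ is finite and $\tau_c=o(L)$. Hence (2) implies $\|\bar{\mathbf n}\|_K\ge(1-o(1))LT$. Since $\|\bar{\mathbf n}\|_K\le\mathbf E(\tau-\tau_c)^++1$, the theorem follows. ∎

### B. Proof of Theorem 2

If the baseline of $m$ is recorded in full, then $t_m=u$, with all other coordinates zero, is feasible in (2). Assume that $m$ lies in a grid, and fix $b\ne\theta_m$.

In direction $i$, let $X$ be the block containing $m$, and let $\mathbf y=\mathbf x^i(\boldsymbol\theta)+\mathbf z^i$. Since $\mathbf y$ is perfect, exactly one other block $X'$ on the same line has $y_{X'}=y_X+b-\theta_m$. Put

$$W_i(b)=(X\cup X')\setminus\{m\}.$$

The sets $W_1(b),\dots,W_\ell(b)$ have $2s-1$ cells each. They are disjoint because distinct lines through $m$ meet only at $m$.

Every $\boldsymbol\varphi\in\mathcal C$ with $\varphi_m=b$ differs from $\boldsymbol\theta$ somewhere in each $W_i(b)$. Otherwise $\mathbf x^i(\boldsymbol\varphi)+\mathbf z^i$ would have equal entries at $X$ and $X'$, and would not be perfect.

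Set $t_m=u$. Starting from zero at the other cells, for each $b\ne\theta_m$ add

$$\frac{(1-uD(\vartheta\|b))^+}{(\ell-1)d}$$

to $t_j$ for every $j\in\bigcup_iW_i(b)$. Then $t_j\le\psi(u)/(\ell-1)$ for $j\ne m$, and $\sum_{j\ne m}t_j\le r_{\ell,s}\psi(u)$.

It remains to check feasibility. Let $\boldsymbol\zeta\in\mathcal A_m$ arise from $\boldsymbol\varphi\in\mathcal C$, and put $b=\varphi_m=\zeta_m$. Cell $m$ contributes $uD(\vartheta\|b)$ to the constraint, which suffices if $b=\theta_m$. Otherwise, $\boldsymbol\varphi$ differs from $\boldsymbol\theta$ at $\ell$ or more cells of $\bigcup_iW_i(b)$. At most one of them is anomalous in $\boldsymbol\zeta$, and each of the others has $D(\xi_j\|\zeta_j)\ge d$. Together they contribute at least $(1-uD(\vartheta\|b))^+$, as required. ∎

### C. Proof of Theorem 3

Put $\bar d=d+\epsilon$. Then $D(b^*\|b)=\epsilon$, and $D(b^*\|a)=\bar d$ for $a\ne b$.

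*Proof of (iii).* Apply Theorem 2 with $u=1/D(\vartheta\|\theta_m)$. If $\vartheta=\theta_m^*$, then $\psi(u)=0$. Otherwise $u=1/\bar d$ and $\psi(u)=(1-\epsilon/\bar d)/d=u$. Thus

$$\rho(h_{\ell,s})\le\max\{1,(1+r_{\ell,s})/K\}\le\rho,$$

and (4) gives the claim. ∎

For the other parts, fix a labeling with $\rho(h)\le\rho$. For nonnegative weights $w_j$, write

$$w(S)=\sum_{j\in S}w_j,\qquad F_w(S)=\min_kw(S\setminus\{k\}).$$

Thus $F_w(S)$ is the weight of $S$ without its heaviest element. It is nondecreasing in $S$.

**Lemma 2.** *For every $\boldsymbol\theta$, $m$ and $b\ne\theta_m$, there are nonnegative weights $(w_j)_{j\ne m}$ of total at most $\kappa-1$ with the following property. If $h(\boldsymbol\varphi)=h(\boldsymbol\theta)$ and $\varphi_m=b$, then $S=\{j\ne m:\varphi_j\ne\theta_j\}$ satisfies*

$$w(S)\ge1\qquad\text{and}\qquad F_w(S)+\eta\max_{j\in S}w_j\ge1.\tag{6}$$

*Proof.* Let $\mathbf t$ solve (2) for the scenario $(\boldsymbol\theta,m,b^*)$. The slowdown bound gives $\sum_jt_j\le\kappa/\bar d$, and the constraint $\boldsymbol\zeta=\boldsymbol\theta$ gives $t_m\ge1/\bar d$. The hypothesis $\eta(\kappa-1)<1$ implies $\epsilon\kappa<\bar d$, so $1-\epsilon t_m>0$. Define

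$$w_j=\frac{d\,t_j}{1-\epsilon t_m}.$$

The function $x\mapsto(\kappa/\bar d-x)/(1-\epsilon x)$ decreases on $[0,\kappa/\bar d]$. Therefore

$$\sum_{j\ne m}w_j\le d\,\frac{\kappa/\bar d-1/\bar d}{1-\epsilon/\bar d}=\kappa-1 .$$

The constraint $\boldsymbol\zeta=\boldsymbol\varphi$ reads $\epsilon t_m+d\sum_{j\in S}t_j\ge1$, which is $w(S)\ge1$.

Let $k$ be a heaviest element of $S$, and take $\boldsymbol\zeta=\boldsymbol\varphi^{k\to\theta_k^*}$. In this alternative, $m$ is normal and $k$ is the impostor. The coefficient of $t_k$ becomes $D(\mu_0\|\mu_1)\le\eta d$, and the other coefficients are unchanged. This gives the second inequality. ∎

*Proof of (i).* Suppose two distinct vectors $\boldsymbol\theta,\boldsymbol\varphi$ share a label. Apply Lemma 2 at a coordinate $m$ where they differ, with $b=\varphi_m$. Since $\eta<1$ and $\max_Sw_j>0$, (6) gives

$$1\le F_w(S)+\eta\max_{j\in S}w_j<w(S)\le\kappa-1\le1,$$

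a contradiction. So $h$ is injective. Conversely, an injective labeling has slowdown $1$. ∎

From now on let $\kappa>2$. Take independent uniform variables $U_1,\dots,U_M$ on $(0,1)$. Given $\boldsymbol\theta$ and $m$, call a value $b$ *allowed* if some $\boldsymbol\varphi$ with $h(\boldsymbol\varphi)=h(\boldsymbol\theta)$ has $\varphi_m=b$ and agrees with $\boldsymbol\theta$ on $\{j:U_j>U_m\}$. Let $\nu(\boldsymbol\theta,m)\ge1$ be the number of allowed values.

**Lemma 3.** *The rate of $h$ is at least $\min_{\boldsymbol\theta,m}\mathbf E_U\log\big(q/\nu(\boldsymbol\theta,m)\big)$.*

*Proof.* Let $\boldsymbol\theta$ be uniform, and write $\mathsf H$ for entropy. Then

$$\log|h(\mathbb Z_q^M)|\ge\mathsf H(h(\boldsymbol\theta))=M\log q-\mathsf H(\boldsymbol\theta\mid h(\boldsymbol\theta)).$$

For fixed $U$, expand the last term by the chain rule in decreasing order of $U_j$. The conditional law of $\theta_m$ is supported on the allowed values, so its term is at most $\mathbf E_{\boldsymbol\theta}\log\nu(\boldsymbol\theta,m)$. Average over $U$. ∎

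The next lemma limits how often a random set can carry weight $1$ after losing its heaviest element.

**Lemma 4.** *Let nonnegative weights on a finite set have total at most $r$, where $r>1$. Let $V_v$ contain each element independently with probability $v$. If $\lambda\ge2$ and $\Delta:=\lambda-1-(\lambda-2)r>0$, then*

$$\int_0^1\mathbf P\big(F_w(V_v)\ge1\big)\,v^{-\lambda}\,dv\le\frac{r-1}\Delta .$$

Equality holds for $\ell$ weights equal to $1/(\ell-1)$, with $r=\ell/(\ell-1)$ and $\lambda=\ell$. These are the weights used by $h_{\ell,1}$.

*Proof.* Put $\gamma=\lambda-1\ge1$, so that $\Delta=\gamma-(\gamma-1)r$. Give the elements independent exponential lifetimes of mean one. For a set $A$, let $A_x$ be its surviving part at time $x$, and define

$$I(A)=\mathbf E\int_0^\infty e^{\gamma x}\,\mathbf 1\{F_w(A_x)\ge1\}\,dx .$$

The substitution $v=e^{-x}$ shows that the integral in the lemma is $I$ of the whole set. It vanishes if the total weight is below $1$. It therefore suffices to prove, by induction on $|A|$, that

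$$I(A)\le\frac{w(A)-1}\Delta\qquad\text{whenever }w(A)\ge1.\tag{7}$$

If $F_w(A)<1$, then $I(A)=0$ and (7) holds. This covers all singletons.

Otherwise let $n=|A|$ and $W=w(A)\le r$. Every set $A\setminus\{j\}$ has weight at least $1$. Summing over $j\in A$ gives $(n-1)W\ge n$, and hence

$$n\ge\frac W{W-1}\ge\frac r{r-1}>\gamma .$$

The last inequality is equivalent to $\Delta>0$.

The first death occurs at an exponential time of rate $n$ and removes a uniformly chosen element. By memorylessness,

$$I(A)=\frac1{n-\gamma}\Big(1+\sum_{j\in A}I(A\setminus\{j\})\Big).$$

Apply (7) to each $A\setminus\{j\}$, and use $\Delta\le\gamma-(\gamma-1)W$. This gives

$$(n-\gamma)\,\Delta\,I(A)\le\Delta+(n-1)W-n\le(n-\gamma)(W-1),$$

which is (7). ∎

*Proof of (ii) and (iv).* Fix $\boldsymbol\theta$ and $m$, and write $\nu=\nu(\boldsymbol\theta,m)$. Given $U_m=v$, the set $V_v=\{j\ne m:U_j<v\}$ contains each other cell independently with probability $v$.

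For $b\ne\theta_m$, let $p_b(v)$ be the conditional probability that $b$ is allowed, and take the weights $w$ of Lemma 2 for this $b$. They do not depend on $U$. If $b$ is allowed, then $V_v$ almost surely contains a set $S$ satisfying (6). Consequently,

$$w(V_v)\ge1\qquad\text{and}\qquad F_w(V_v)\ge1-\eta(\kappa-1).\tag{8}$$

Put $P(v)=q^{-1}\sum_{b\ne\theta_m}p_b(v)$ and $x(v)=q^{-1}+P(v)\le1$. Jensen's inequality, applied conditionally on $U_m$, gives

$$\mathbf E_U\log(q/\nu)\ge\int_0^1-\log x(v)\,dv.\tag{9}$$

The first part of (8) and Markov's inequality give $p_b(v)\le(\kappa-1)v$. Hence

$$\int_0^1(1-p_b(v))\,dv\ge\frac1{2(\kappa-1)}.\tag{10}$$

Since $-\log x\ge1-x=q^{-1}\sum_{b\ne\theta_m}(1-p_b)$, the right side of (9) is at least $(1-1/q)/(2(\kappa-1))$. With Lemma 3, this proves the second bound in (5).

If $h$ is $\mathbb F_q$-linear, the allowed values form an affine subspace of $\mathbb F_q$. So $\nu=1$ whenever any one value is not allowed. By (10), $\mathbf E_U\log(q/\nu)\ge\log q/(2(\kappa-1))$. This proves (iv).

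It remains to prove the first bound in (5). Divide the weights by $1-\eta(\kappa-1)$. Their total is then at most $r$, and the second part of (8) becomes $F_w(V_v)\ge1$. The bound of Lemma 4 therefore holds with each $p_b$, and hence with $P$, in place of the probability.

Let $v_0=\min\{1,2/r\}$ and $y(v)=(v/v_0)^\lambda$, so that $G(r)=\lambda v_0$. We claim that

$$\int_0^1\frac{P(v)}{y(v)}\,dv\le v_0+\int_{v_0}^1\frac{dv}{y(v)}.\tag{11}$$

- If $r\le2$, then $v_0=1$, $\lambda=r/(r-1)$ and $\Delta=r-1$. Lemma 4 bounds the left side by $1$.
- If $r\ge2$, then $\lambda=2$ and $\Delta=1$. Lemma 4 bounds the left side by $v_0^2(r-1)=2v_0-v_0^2$, which equals the right side.

Put $v_1=v_0q^{-1/\lambda}$. We use the pointwise bounds

$$
-\log x\ge\begin{cases}0,&0<v<v_1,\\-\log y+1-x/y,&v_1\le v\le v_0,\\(1-x)/y,&v_0<v<1.\end{cases}
$$

The middle bound is $\log(x/y)\le x/y-1$. The last uses $x\le1\le y$. We also have

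$$\frac1q\int_{v_1}^\infty\frac{dv}{y}=\frac{v_1}{\lambda-1}\le v_1,\qquad\int_{v_1}^{v_0}-\log y\,dv=\lambda v_0-v_1(\lambda+\log q).$$

Integrating the pointwise bounds, and using $x=q^{-1}+P$ and (11), we obtain

$$
\begin{aligned}
\int_0^1-\log x\,dv&\ge\int_{v_1}^{v_0}-\log y\,dv+(v_0-v_1)+\int_{v_0}^1\frac{dv}y-\int_{v_1}^1\frac xy\,dv\\
&\ge\lambda v_0-v_1(\lambda+2+\log q)\\
&\ge G(r)\Big(1-\frac{2+\frac12\log q}{q^{1/\lambda}}\Big).
\end{aligned}
$$

The last step uses $\lambda\ge2$. Together with (9) and Lemma 3, this completes the proof. ∎
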